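# Differential inclusions of growing order with endpoint and state constraints: the limit problem and duality

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the value of a convex Mayer problem for a $k$-th order differential inclusion behaves as $k\to\infty$, when one endpoint set $S$ constrains all lower derivatives. Under Slater and nonresonance conditions the arc and its $k$-th derivative become independent in the limit, and the values converge to that of an explicit limit problem. Its dual has a solution, and there is no duality gap. For compact $S$ the convergence is exponential, and at resonance the values are asymptotically quasi-periodic. For polyhedral $S$, two eigenvalue tests decide exactly when the higher endpoint conditions cease to restrict the arc or its $k$-th derivative.

## 1. Introduction

Mahmudov [6] gave sufficient optimality conditions and a dual for the problem

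$$\text{minimize } f(x(0),x(T)), \tag{1}$$

(PHC)
$$x^{(k)}(t)\in F(x(t),t)\quad\text{a.e. } t\in[0,T], \tag{2}$$

$$\big(x^{(j)}(0),x^{(j)}(T)\big)\in S,\quad j=0,\dots,k-1, \tag{3}$$

$$x(t)\in X(t)\subseteq\mathbb R^n,\quad t\in[0,T]. \tag{4}$$

Unusually, the same set $S$ occurs in (3) for every $j$. The data $f,F,S,X,T$ therefore do not involve $k$, and they define a whole sequence of optimal values $\alpha_k$. *What happens to $\alpha_k$ as the order grows?* There is no monotonicity, because raising $k$ both adds an endpoint condition and moves the inclusion to another derivative.

Let $\mathcal D$ be the set of functions whose derivatives of orders $0,1,2,\dots$ are uniformly bounded and have their endpoint pairs in $S$. Let $\mathcal P$ be the set of bounded measurable functions that admit a uniformly bounded sequence of successive primitives with endpoint pairs in $S$. We show that the limit of (PHC) is

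(PLC)
$$\text{minimize } f(x(0),x(T))\quad\text{subject to}\quad x\in\mathcal D,\ \ u\in\mathcal P,\ \ u(t)\in F(x(t),t),\ \ x(t)\in X(t).$$

No differential relation between $x$ and $u$ remains.

We know of no earlier study of this limit. The order is fixed in [6]. Schoenberg [12] treats a time-optimal problem of arbitrary order with prescribed endpoint derivatives. For entire functions with conditions on infinitely many derivatives at two points, see Waldschmidt [14]. Toland [13] and Nussbaum and Walsh [8] study approximation by polynomials with nonnegative coefficients. Such approximation on an interval ending at the centre of expansion is the case $n=1$, $S=\{(p,q):q\ge0\}$ of Theorem 5.2, which allows coupled conditions at both endpoints.

The closest results in control theory are the spectral reachability tests of Aubin, Frankowska and Olech [1], Eising and Camlibel [2], and especially Kaba and Camlibel [5, Theorem 4.4]. They concern finite-dimensional states. Here the order of differentiation plays the role of time, the state is a function, and one step is an unbounded operator. The analogy with turnpike theory [7] guides the argument, with $ae^t$ as the steady state.

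The paper is arranged as follows.

In *Section 2* we state the hypotheses and prove three lemmas.

In *Section 3* we show that feasibility at high orders is governed by the position of $S$ relative to the subspace $\{(a,e^Ta)\}$, and we prove convergence to (PLC).

In *Section 4* we prove the duality theorem for (PLC), with necessary and sufficient optimality conditions.

In *Section 5* we remove the nonresonance condition for compact $S$ and prove the eigenvalue tests for polyhedral $S$.

We do not treat resonant unbounded sets $S$, or the borderline cases in which a Slater condition fails. Remark 3.1 shows that the set of feasible orders can then be arbitrary.

## 2. Notation and preliminary facts

Throughout, $f$ is finite and convex, and the sets $S\neq\varnothing$, $X(t)$ and $\operatorname{gph}F(\cdot,t)$ are closed and convex. We assume that, for some $R$, we have $|x|,|v|\le R$ whenever $x\in X(t)$ and $v\in F(x,t)$.

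The spaces $\mathcal C=C([0,T],\mathbb R^n)$ and $L^\infty=L^\infty([0,T],\mathbb R^n)$ carry the supremum norm, and their product carries the maximum norm. We write $\gamma y=(y(0),y(T))$. The support function and normal cone of $S$ are $W_S$ and $N_S$. The subspace parallel to the affine hull of $S$ is $V$, and a subscript $\mathbb C$ denotes complexification. The pairing $\langle\cdot,\cdot\rangle$ is always bilinear, and $C$ denotes varying constants.

For $I_z(y)=\int_0^Te^{-zt}y(t)\,dt$, integration by parts gives

$$I_z(y')=zI_z(y)+e^{-Tz}\big(y(T)-e^{Tz}y(0)\big). \tag{5}$$

**Definition 2.1** A *chain* on an interval $J$ of integers is a family $y_j\in L^\infty$, $j\in J$, such that $y_j$ is Lipschitz and $y_j'=y_{j+1}$ whenever $j,j+1\in J$. It is an *$S$-chain* if also $\gamma y_j\in S$ for these $j$. A *$V$-chain* is defined likewise. For a family that need not be a chain, the functions $y_j'-y_{j+1}$ are its *defects*.

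Thus $\mathcal D$ and $\mathcal P$ consist of the terms $y_0$ of bounded $S$-chains on $[0,\infty)$ and $(-\infty,0]$, respectively. Put

$$\Gamma_k=\{(y_0,y_k): y\text{ is an $S$-chain on }[0,k]\},$$

$$\mathcal Z=\{(x,u)\in\mathcal C\times L^\infty:\ x(t)\in X(t)\ \forall t,\ \ u(t)\in F(x(t),t)\text{ a.e.}\}.$$

All these sets are convex. Write $\varphi(x,u)=f(\gamma x)$ and $\operatorname{val}\Lambda=\inf_{\Lambda\cap\mathcal Z}\varphi$. Then $\alpha_k=\operatorname{val}\Gamma_k$, and the value of (PLC) is $\alpha_\infty=\operatorname{val}(\mathcal D\times\mathcal P)$.

We use three conditions:

(a) $(a,e^Ta)\in\operatorname{ri}S$ for some $a\in\mathbb R^n$;

(b) $\{q-e^{Tz}p:(p,q)\in V_{\mathbb C}\}=\mathbb C^n$ whenever $|z|=1$;

(c) $\mathcal D\times\mathcal P$ meets the interior of $\mathcal Z$.

The nonresonance condition (b) is automatic if $S$ has interior. If it holds for a given $V$ and one horizon, it holds for all horizons outside a discrete set. Given (a), condition (c) holds if $(ae^t,ae^t)\in\operatorname{int}\mathcal Z$.

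Subtracting $ae^t$ from every term of every chain only translates the data. Under (a) we may therefore take $a=0$ in proofs. Then there is $\rho>0$ such that

$$\gamma w\in V,\ \ \|w\|\le\rho\quad\Longrightarrow\quad\gamma w\in S. \tag{6}$$

By convexity, if $y$ is a $V$-chain, $\gamma v_j\in S$ and $\|y_j-v_j\|\le\varepsilon$ for the constrained indices, then

$$\tfrac{\rho}{\rho+\varepsilon}\,y\ \text{ is an $S$-chain}. \tag{7}$$

The next two lemmas adapt the Green function and shadowing arguments for exponential dichotomies [9].

**Lemma 2.1** *Under (b) there are $C$ and $\kappa\in(0,1)$ with the following property. For every bounded sequence $(d_j)_{j\in\mathbb Z}$ in $L^\infty$ there are Lipschitz functions $w_j$ with*

$$w_j'-w_{j+1}=d_j,\qquad\gamma w_j\in V,\qquad\|w_j\|\le C\sum_i\kappa^{|j-i|}\|d_i\|.$$

**Proof.** Let $E(z)$ be the matrix of $(p,q)\mapsto q-e^{Tz}p$ in a real basis of $V$. On the unit circle $E(1/z)^\top$ is the Hermitian adjoint of $E(z)$. Hence

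$$E(1/z)^\top\big(E(z)E(1/z)^\top\big)^{-1}$$

is a holomorphic right inverse of $E(z)$ near that circle.

Given $d\in L^\infty$, use it to choose $(p,q)\in V_{\mathbb C}$ with $q-e^{Tz}p=e^{Tz}I_z(d)$. Let $\mathcal R(z)d$ solve $w'-zw=d$, $w(0)=p$. By (5), its endpoint pair is $(p,q)$.

The operators $\mathcal R(z):L^\infty\to W^{1,\infty}$ are holomorphic in an annulus, so

$$G_j=\frac1{2\pi i}\oint_{|z|=1}z^{j-1}\mathcal R(z)\,dz$$

satisfies $\|G_j\|\le C\kappa^{|j|}$. Moreover $(G_jd)'=G_{j+1}d+\delta_{j0}d$. Take $w_j=\operatorname{Re}\sum_iG_{j-i}d_i$. □

When defects are given only on an interval, we extend them by zero.

**Lemma 2.2** *Assume (a), (b). For every $R_1$ there are $C,\delta>0$ with the following property. Given $S$-chains $y$ on $[m,0]$ and $\tilde y$ on $[0,m']$, possibly infinite and both bounded by $R_1$, there is an $S$-chain $\hat y$ on $[m,m']$ with*

$$\|\hat y_j-y_j\|\le Ce^{-\delta|j|}\quad(j<0),\qquad\|\hat y_j-\tilde y_j\|\le Ce^{-\delta|j|}\quad(j\ge0).$$

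**Proof.** Put $\varepsilon_j=e^{-\delta|j|}$. Let $v_j=(1-\varepsilon_j)y_j$ for $j\le0$ and $v_j=(1-\varepsilon_j)\tilde y_j$ for $j\ge0$. Both formulas give $v_0=0$. The defects of $v$ satisfy $\|d_j\|\le R_1(e^\delta-1)\varepsilon_j$. Lemma 2.1 gives $w$ with the same defects and

$$\|w_j\|\le CR_1(e^\delta-1)\,\varepsilon_j\sum_i(\kappa e^\delta)^{|i|}\le\rho\,\varepsilon_j,$$

provided $\delta$ is small. Then $\hat y=v-w$ is a chain with the required estimates. By (6), $\gamma\hat y_j\in(1-\varepsilon_j)S+\varepsilon_jS=S$. □

The last lemma is Robinson's error bound argument [10].

**Lemma 2.3** *Let $\Lambda$ be convex, and let $\mathcal Z$ contain the closed ball of radius $r>0$ about some $\zeta_0\in\Lambda$. If $\omega$ is the oscillation of $\varphi$ on $\mathcal Z$, then*

$$\operatorname{val}\Lambda\le\varphi(\zeta)+\frac\omega r\operatorname{dist}(\zeta,\Lambda),\qquad\zeta\in\mathcal Z.$$

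**Proof.** For $\zeta'\in\Lambda$ with $\varepsilon=\|\zeta'-\zeta\|>0$, the point

$$\frac{r\zeta'+\varepsilon\zeta_0}{r+\varepsilon}=\frac{r\zeta+\varepsilon\big(\zeta_0+r(\zeta'-\zeta)/\varepsilon\big)}{r+\varepsilon}$$

lies in $\Lambda\cap\mathcal Z$. Apply convexity of $\varphi$ to the right side. □

## 3. The limit of problem (PHC) as the order grows

We first show where condition (a) comes from, using the Markov–Kakutani averaging argument.

**Theorem 3.1** *If $d=\inf_{(p,q)\in S}|q-e^Tp|$ is positive, then (PHC) is infeasible for $k>2R(e^T-1)/d$.*

**Proof.** For a feasible $x$, put $y=k^{-1}\sum_{j<k}x^{(j)}$. Then $\gamma y\in S$ and $\|y'-y\|=\|x^{(k)}-x\|/k\le2R/k$. Apply (5) with $z=1$. □

**Theorem 3.2** *Assume (a), (b).*

*(i) For every $\zeta\in\mathcal D\times\mathcal P$, $\operatorname{dist}(\zeta,\Gamma_k)\to0$.*

*(ii) The mean of any $N$ points $\zeta_k\in\Gamma_k\cap\mathcal Z$ of distinct orders lies within $C/N$ of $\mathcal D\times\mathcal P$. In particular, if $\mathcal Z$ and $\mathcal D\times\mathcal P$ are at positive distance, only finitely many orders are feasible.*

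*(iii) If (c) also holds, then*

$$\lim_{k\to\infty}\alpha_k=\alpha_\infty,\qquad\sum_k(\alpha_\infty-\alpha_k)_+<\infty.$$

*If moreover $S$ is compact, then $\alpha_k-\alpha_\infty=O(e^{-\delta k})$ as $k\to\infty$, for some $\delta>0$.*

**Proof.** (i) Take bounded $S$-chains starting at the first component of $\zeta$ and ending at the second. Keep $\lfloor k/2\rfloor$ steps of one and $\lceil k/2\rceil$ steps of the other, shift the indices, and join them by Lemma 2.2. This gives

$$\operatorname{dist}(\zeta,\Gamma_k)\le Ce^{-\delta k/2}, \tag{8}$$

where the constants depend on $\zeta$ only through the bound of the two chains.

(ii) Let $\zeta_k=(x_k,u_k)$ for $k\in K$, where $|K|=N$. Define

$$v_j=\frac1N\sum_{k\in K,\ k>j}x_k^{(j)}\quad(j\ge0),\qquad\tilde v_j=\frac1N\sum_{k\in K,\ k\ge-j}x_k^{(k+j)}\quad(j\le0).$$

The mean in question is $(v_0,\tilde v_0)$. Since $0\in S$, we have $\gamma v_j\in S$ for $j\ge0$ and $\gamma\tilde v_j\in S$ for $j<0$.

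The only nonzero defects of $v$ are $u_k/N$, at $j=k-1$. Those of $\tilde v$ are $-x_k/N$, at $j=-k-1$. The orders are distinct, so every defect has norm at most $R/N$.

By Lemma 2.1, each family is uniformly within $C/N$ of a $V$-chain. These chains are bounded, since the families have finitely many nonzero terms. Rescaling by (7) gives $S$-chains. It moves the terms of index $0$ by at most $C/N$, because $\|v_0\|,\|\tilde v_0\|\le R$. This proves the estimate. The last assertion follows because the mean lies in $\mathcal Z$.

(iii) By (c) and (i), for large $k$ the set $\Gamma_k$ contains the centre of a ball of fixed radius in $\mathcal Z$. Lemma 2.3 and (i) then give $\limsup\alpha_k\le\alpha_\infty$.

Next apply Lemma 2.3 with $\Lambda=\mathcal D\times\mathcal P$ to the mean in (ii). For every finite set $K$ of feasible orders we obtain

$$\sum_{k\in K}(\alpha_\infty-\alpha_k)\le C.$$

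This proves the summability and hence the convergence.

Now let $S$ be compact. By Taylor's formula at $0$, all the chains that represent points of $\Gamma_k\cap\mathcal Z$ or $(\mathcal D\times\mathcal P)\cap\mathcal Z$ satisfy

$$\|y_j\|\le e^T\max\Big\{R,\ \max_{s\in S}|s|\Big\}. \tag{9}$$

So (8) is uniform on $(\mathcal D\times\mathcal P)\cap\mathcal Z$. Conversely, take the chain of a point $(x,u)\in\Gamma_k\cap\mathcal Z$. Joining it to the zero chain on $[k,\infty)$ gives $\operatorname{dist}(x,\mathcal D)\le Ce^{-\delta k}$. Joining it to the zero chain on $(-\infty,0]$ gives $\operatorname{dist}(u,\mathcal P)\le Ce^{-\delta k}$. Lemma 2.3 converts these distance estimates into the stated rate. □

**Remark 3.1** Without (c), any set $K$ of positive integers can be the set of feasible orders. Let $n=2$ and

$$S=\{(p,q):q=\operatorname{diag}(e^{2T},e^{4T})p\},\qquad F(x,t)=\{(e^{2t},e^{4t})\}.$$

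Conditions (a), (b) hold, and the only solution of (2), (3) is $(2^{-k}e^{2t},4^{-k}e^{4t})$. Let $X(0)$ be the closed convex hull of $0$ and the points $(2^{-k},4^{-k})$, $k\in K$. Let $X(t)$ be a large ball for $t>0$. By strict convexity of the parabola, order $k$ is feasible exactly when $k\in K$.

## 4. Duality for the limit problem

Put $A_\lambda(p^*,q^*)=p^*+\lambda q^*$ and

$$\tau_j(x^*)=\big((-1)^jx^{*(j)}(0),\,(-1)^{j+1}x^{*(j)}(T)\big),$$

$$M(\mu,x^*)=\inf_{(x,u)\in\mathcal Z}\Big\{\int\langle x,d\mu\rangle-\int_0^T\langle u,x^*\rangle\,dt\Big\}.$$

The dual variables are a vector $\eta\in\mathbb R^{2n}$, an $\mathbb R^n$-valued measure $\mu$ on $[0,T]$, an absolutely summable sequence $(\beta_j)_{j\ge0}$ in $\mathbb R^{2n}$, and a smooth function $x^*$ with $\sum_j\|x^{*(j)}\|<\infty$. The dual problem is

(PLC\*)
$$\text{maximize }\ -f^*(\eta)+M(\mu,x^*)-\sum_{j\ge0}W_S(\beta_j)-\sum_{j\ge0}W_S(\tau_j(x^*))$$

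subject to

$$\int e^{zt}\,d\mu(t)=A_{e^{Tz}}\Big(\eta+\sum_{j\ge0}\beta_jz^j\Big),\qquad|z|<1. \tag{10}$$

The dual of (PHC) in [6] contains one finite sum of terms $W_S(\tau_j(x^*))$. Here there are two series, one for each end of that sum, and (10) replaces the adjoint differential relation.

**Lemma 4.1** *Assume (a), (b). Let $\ell$ be a continuous linear functional on $\mathcal C$ with finite supremum $\sigma$ on $\mathcal D$. Then there is an absolutely summable sequence $(\beta_j)_{j\ge0}$ such that*

$$\sum_jW_S(\beta_j)=\sigma,\qquad\ell(y_0)=\sum_j\langle\beta_j,\gamma y_j\rangle \tag{11}$$

*for every bounded chain $y$ on $[0,\infty)$.*

*The same holds for $L^\infty$, $\mathcal P$ and chains on $(-\infty,0]$, with indices $j<0$. In that case $\ell(u)=-\int_0^T\langle u,x^*\rangle dt$, where $\sum_j\|x^{*(j)}\|<\infty$ and $\beta_{-j-1}=\tau_j(x^*)$.*

**Proof.** The identity in (11) applies to the constant chain $ae^t$, so the statement is invariant under our translation. Take $a=0$. Let $Y$ be the Banach space of chains on the relevant half-line that tend to zero, and let $Y_V$ be its subspace of $V$-chains.

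For a null sequence $b=(b_j)$ in $V$, let $g(b)$ be the supremum of the gauges of the $b_j$ with respect to $S$. This is a continuous sublinear functional on $c_0(V)$. By scaling, $\ell(y_0)\le\sigma g((\gamma y_j)_j)$ on $Y_V$. The Hahn–Banach theorem gives $\beta\in\ell^1(V)$ that satisfies the identity in (11) on $Y_V$ and is dominated by $\sigma g$. Testing on finitely supported sequences in $S$ yields $\sum W_S(\beta_j)\le\sigma$.

Projecting the endpoint pairs onto $V^\perp$ defines a map $Y\to c_0(V^\perp)$ with kernel $Y_V$. This map is onto: interpolate the prescribed pairs by affine functions and remove their defects by Lemma 2.1. By the open mapping theorem, we can add an element of $\ell^1(V^\perp)$ to $\beta$ so that the identity holds on all of $Y$. This does not change any $W_S(\beta_j)$.

Every bounded chain is a termwise limit of uniformly bounded chains in $Y$. On $[0,\infty)$, use the Taylor polynomials of $y_0$. On $(-\infty,0]$, keep the terms with $j\ge-N$ and continue with primitives vanishing at $0$. Dominated convergence extends the identity to all bounded chains, and it then gives $\sigma\le\sum W_S(\beta_j)$.

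For the last assertion, write $\beta_{-j-1}=(p_j^*,q_j^*)$. Apply (11) to the successive primitives of $u$ that vanish at $0$, and then to those that vanish at $T$. We obtain $\ell(u)=-\int_0^T\langle u,x^*\rangle dt$ with

$$x^*(t)=-\sum_{j\ge0}q_j^*\frac{(T-t)^j}{j!}=\sum_{j\ge0}p_j^*\frac{(-t)^j}{j!}.$$

The remaining claims follow from these expansions. □

**Theorem 4.1** *Under (a)–(c), problem (PLC\*) has a solution and its value is $\alpha_\infty=\lim\alpha_k$.*

*Let $(x,u)$ be feasible in (PLC), and let $y$ be a bounded $S$-chain on $(-\infty,0]$ with $y_0=u$. Then $(x,u)$ is optimal if and only if there are dual variables satisfying (10) such that $(x,u)$ attains the infimum in $M(\mu,x^*)$ and*

$$\eta\in\partial f(\gamma x),\qquad\beta_j\in N_S(\gamma x^{(j)}),\qquad\tau_j(x^*)\in N_S(\gamma y_{-j-1}),\quad j\ge0.$$

**Proof.** Comparing Taylor coefficients at $z=0$ shows that (10) is equivalent to

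$$\int\langle x,d\mu\rangle=\langle\eta,\gamma x\rangle+\sum_j\langle\beta_j,\gamma x^{(j)}\rangle \tag{12}$$

for polynomials $x$. As in Lemma 4.1, (12) extends to $x\in\mathcal D$. Repeated integration by parts gives

$$-\int_0^T\langle u,x^*\rangle dt=\sum_j\langle\tau_j(x^*),\gamma y_{-j-1}\rangle.$$

Young's inequality $f(\gamma x)\ge\langle\eta,\gamma x\rangle-f^*(\eta)$ therefore reads

$$f(\gamma x)\ge-f^*(\eta)+\Big[\int\langle x,d\mu\rangle-\int_0^T\langle u,x^*\rangle dt\Big]-\sum_j\langle\beta_j,\gamma x^{(j)}\rangle-\sum_j\langle\tau_j(x^*),\gamma y_{-j-1}\rangle.$$

The right side is at least the dual objective. Equality holds throughout exactly under the stated conditions. It remains to find dual variables with objective $\alpha_\infty$.

We use the Fenchel–Rockafellar theorem [11]: the conjugate of a sum of convex functions is the exact infimal convolution of their conjugates, if all but one are continuous at a common point of their domains. By (c), it applies to $\varphi$ and the indicators of $\mathcal Z$ and $\mathcal D\times\mathcal P$. Since $\gamma$ is onto, it gives $\eta$ and functionals $\ell_1\in\mathcal C^*$, $\ell_2\in(L^\infty)^*$ with

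$$\alpha_\infty=-f^*(\eta)+\inf_{\mathcal Z}\big\{\langle\eta,\gamma x\rangle+\ell_1(x)+\ell_2(u)\big\}-\sup_{\mathcal D}\ell_1-\sup_{\mathcal P}\ell_2.$$

Lemma 4.1 represents $\ell_1$ by $(\beta_j)$ and $\ell_2$ by $x^*$. Let $\mu$ represent $\langle\eta,\gamma\,\cdot\rangle+\ell_1$. Then (12) holds, and the last display is the dual objective. □

## 5. Problems with compact and polyhedral endpoint sets

### 5.1 Compact problem

Here we drop (b). We assume (a), normalized so that $a=0$.

Let $\Omega$ be the set of $z$ on the unit circle at which the map $(p,q)\mapsto q-e^{Tz}p$ on $V_{\mathbb C}$ has less than its generic rank. Let $\mathbb G$ be the closure of $\{(z^k)_{z\in\Omega}:k\ge1\}$, a compact group. For $\theta\in\mathbb G$, let $\Lambda_\theta$ consist of the pairs $(x,u)\in\mathcal D\times\mathcal P$ such that

$$\langle\xi,I_z(u)\rangle=\theta_z\langle\xi,I_z(x)\rangle \tag{13}$$

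for all $z\in\Omega$ and all $\xi\in\mathbb C^n$ with $\langle\xi,q-e^{Tz}p\rangle=0$ on $V$.

**Theorem 5.1** *Let $S$ be compact, $0\in\operatorname{ri}S$ and $0\in\operatorname{int}\mathcal Z$. Then $|\Omega|\le2n$, the function $\Psi(\theta)=\operatorname{val}\Lambda_\theta$ is continuous on $\mathbb G$, and*

$$\alpha_k-\Psi\big((z^k)_{z\in\Omega}\big)\longrightarrow0.$$

**Proof.** Apply Kronecker's canonical form [3, Ch. XII] to the pencil $q-\lambda p:V\to\mathbb R^n$. After a change of basis in $\mathbb R^n$, the space $V$ is a direct sum of subspaces of three types, on separate groups of coordinates:

1. a subspace on which the complexified pencil is onto for every $\lambda\in\mathbb C$;
2. the graph $q=Hp$ of a matrix $H$;
3. subspaces of the form $\{p_1=0,\ p_2=q_1,\ \dots,\ p_m=q_{m-1},\ q_m=0\}$.

Thus $\Omega$ consists of the $z$ on the unit circle for which $e^{Tz}$ is an eigenvalue of $H$. An eigenvalue determines $\operatorname{Re}z$, so $|\Omega|\le2n$.

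It suffices to prove that $\alpha_k\to\Psi(\theta)$ along every sequence $k\to\infty$ with $(z^k)\to\theta$. Indeed, every point of $\mathbb G$ is such a limit, so a diagonal argument gives continuity of $\Psi$, and compactness gives the assertion.

*Lower bound.* Take $(x_k,u_k)\in\Gamma_k\cap\mathcal Z$. By (9) and the Arzelà–Ascoli theorem, along a subsequence $u_k\to u$ weakly\*, $x_k\to x$ uniformly, and $x_k^{(j)}$ and $x_k^{(k-j)}$ converge uniformly for each fixed $j\ge1$. Hence $(x,u)\in\mathcal D\times\mathcal P$. Mazur's lemma in $L^2$ and the closedness of the data give $(x,u)\in\mathcal Z$. By (5), the pair $(x_k,u_k)$ satisfies (13) with $z^k$ in place of $\theta_z$, so $(x,u)\in\Lambda_\theta$. Thus $\liminf\alpha_k\ge\Psi(\theta)$.

*Upper bound.* Let $(x,u)\in\Lambda_\theta\cap\mathcal Z$, with bounded $S$-chains $y$ starting at $x$ and $\tilde y$ ending at $u$. Put

$$v_j=(1-j/k)\,y_j+(j/k)\,\tilde y_{j-k},\qquad0\le j\le k.$$

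Then $(v_0,v_k)=(x,u)$, $\gamma v_j\in S$ for $j<k$, and the defects are $O(1/k)$. By (7) and Lemma 2.3, it is enough to find a $V$-chain uniformly within $o(1)$ of $v$. We treat the three types separately.

For type 1, use Lemma 2.1.

For type 3, concatenate the $m$ components. This turns a $V$-chain into a scalar chain of functions on $[0,mT]$ vanishing at both ends. A bounded chain of this kind indexed by $[0,\infty)$ is zero by Taylor's formula. A chain indexed by $(-\infty,0]$ is zero because its terms are orthogonal to all polynomials. So these components of $v$ vanish.

For type 2, let $D$ be differentiation in complex $L^\infty$ with the boundary condition $w(T)=Hw(0)$. By variation of constants, $D$ has compact resolvent, and

$$g\in\operatorname{ran}(D-z)\iff I_z(g)\in\operatorname{ran}(H-e^{Tz}). \tag{14}$$

Its spectrum on the unit circle is $\Omega$. Let $\Pi_z$, $z\in\Omega$, be the Riesz projections, which have finite rank. On their common kernel the resolvent is holomorphic near the circle. The proof of Lemma 2.1 therefore corrects that component of $v$ with error $O(1/k)$.

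Fix $z\in\Omega$ and put $\phi=\Pi_zx$, $\tilde\phi=\Pi_zu$. In the range of $\Pi_z$, the sequences $D^j\phi$ and $D^{-j}\tilde\phi$, $j\ge0$, are bounded. The Jordan form then gives $\phi,\tilde\phi\in\ker(D-z)$. By (13) and (14), $x-\theta_z^{-1}u\in\operatorname{ran}(D-z)$. Hence $\phi-\theta_z^{-1}\tilde\phi=(D-z)\psi$ for some $\psi\in\operatorname{ran}\Pi_z$. The chain

$$D^j\Big(\phi-\frac zk\psi\Big)=\Big(1-\frac jk\Big)z^j\phi+\frac jk\,z^j\theta_z^{-1}\tilde\phi-\frac{z^{j+1}}k\psi$$

differs from $\Pi_zv_j$ by $O(k^{-1}+|z^k-\theta_z|)$. Add the components and take real parts. □

**Example 5.1** Let $n=1$, $S=\{(p,-p):|p|\le4\}$, $F=[-1,2]$, $X=[-5,5]$ and $f(p,q)=p$.

For $T<\pi$, the inequality $\|y'\|_{L^2}\ge(\pi/T)\|y\|_{L^2}$ for antiperiodic functions gives $\mathcal D=\{0\}$, so $\alpha_k\to0$. For $T>\pi$, the arc $-4\cos(\pi t/T)$ is feasible for large $k$, so eventually $\alpha_k=-4$.

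For $T=\pi$, every measurable $u$ with values in $[-1,2]$ is the $k$-th derivative of a feasible arc. Indeed, its successive antiperiodic primitives satisfy $\|y\|\le\frac12\|y'\|_{L^1}\le\frac12\sqrt\pi\,\|u\|_{L^2}\le\pi$. Fourier expansion gives

$$x(0)=\frac2\pi\int_0^\pi u(t)\cos(t+k\pi/2)\,dt+O(3^{-k}).$$

Thus $\alpha_k$ tends to $-6/\pi,\,-8/\pi,\,-6/\pi,\,-4/\pi$ along $k\equiv0,1,2,3\pmod 4$. Condition (b) cannot be omitted from Theorem 3.2.

### 5.2 Polyhedral problem

Let $S$ be a polyhedron. Put $\Delta_\lambda(p,q)=q-\lambda p$ and $\Delta_\infty(p,q)=-p$.

**Definition 5.1** A number $\lambda\in[1,\infty]$ is a *one-sided eigenvalue* of $S$ if $\langle\xi,\Delta_\lambda\rangle$ is bounded below on $S$ for some nonzero $\xi\in\mathbb R^n$. A point $\lambda\in\mathbb C\cup\{\infty\}$ is a *two-sided eigenvalue* if $\langle\xi,\Delta_\lambda\rangle$ is bounded on $S$ for some nonzero $\xi\in\mathbb C^n$.

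**Theorem 5.2** *Let $S$ be a polyhedron satisfying (a), (b).*

*(i) $\mathcal P$ is dense in $L^\infty$ if and only if $S$ has no one-sided eigenvalue in $[1,e^T)$ and no two-sided eigenvalue $e^{Tz}$ with $|z|<1$.*

*(ii) $\mathcal D$ is dense in $\{x\in\mathcal C:\gamma x\in S\}$ if and only if $S$ has no one-sided eigenvalue in $(e^T,\infty]$ and no two-sided eigenvalue at all.*

Neither test excludes the one-sided eigenvalue $e^T$. To cover that case we need a variant of Pringsheim's theorem in which the multiplying functions may vanish.

**Lemma 5.1** *Let $r>0$, and let $c_1,\dots,c_m$ be power series with nonnegative coefficients and $c_i(r)<\infty$. Let $g,g_1,\dots,g_m$ be real analytic near $r$, with each $g_i$ positive immediately to the right of $r$. If $\sum g_ic_i=g$ immediately to the left of $r$, then every $c_i$ has radius of convergence greater than $r$.*

**Proof.** Write $g_i(s)=(s-r)^{m_i}\tilde g_i(s)$, where $\tilde g_i(r)>0$. Let $\nu_{i,l}=c_i^{(l)}(r-)/l!\in[0,\infty]$. Whenever $\nu_{i,0},\dots,\nu_{i,l-1}$ are finite, define $Q_{i,l}$ by

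$$c_i(s)=\sum_{j<l}\nu_{i,j}(s-r)^j+(s-r)^lQ_{i,l}(s).$$

Checking monomials and using monotone convergence shows that $0\le Q_{i,l}(s)\uparrow\nu_{i,l}$ as $s\uparrow r$. Also $(s-r)Q_{i,l}(s)\to0$. For $l\ge1$ this holds because that product equals $Q_{i,l-1}(s)-\nu_{i,l-1}$, and for $l=0$ because $c_i(r)<\infty$.

Suppose inductively that $\nu_{i,l}<\infty$ whenever $l+m_i<N$. The equation shows that

$$(s-r)^N\sum_{m_i\le N}\tilde g_i(s)Q_{i,N-m_i}(s)$$

equals a function analytic at $r$, up to an error $O(|s-r|^{N+1})$. The displayed expression is $o(|s-r|^{N-1})$, so the analytic function is $O(|s-r|^N)$. By positivity, each $Q_{i,N-m_i}$ is bounded. This completes the induction, and all $\nu_{i,l}$ are finite.

Now compare the coefficients of $(s-r)^N$ in the equation. Put $E_N=\sum_{m_i\le N}\nu_{i,N-m_i}$. Cauchy's estimates for $g$ and the $\tilde g_i$ give a constant $K$ with

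$$E_N\le K^{N+1}+\sum_{l=1}^NK^lE_{N-l}.$$

Hence $E_N\le K(2K)^N$. By Tonelli's theorem, $c_i(r+\varepsilon)=\sum_l\nu_{i,l}\varepsilon^l<\infty$ for small $\varepsilon>0$. □

Let $B=\operatorname{dom}W_S$, a polyhedral cone, and let $L=B\cap(-B)$. Put $A_\infty(p^*,q^*)=q^*$. Then $\lambda$ is a one-sided eigenvalue exactly when $\ker A_\lambda\cap B\ne\{0\}$, and a two-sided eigenvalue exactly when $\ker A_\lambda\cap L_{\mathbb C}\ne\{0\}$.

Choose nonzero generators $b_1,\dots,b_m$ of the pointed cone $B\cap L^\perp$. Every $\beta\in B$ can be written as $c_0+\sum_{i\ge1}c_ib_i$ with $c_0\in L$ and $c_i\ge0$. Every such representation satisfies

$$|c_0|+\sum_{i\ge1}c_i\le C|\beta|. \tag{15}$$

Thus a power series $\beta(s)$ with absolutely summable coefficients in $B$ decomposes as

$$\beta(s)=c_0(s)+\sum_{i\ge1}c_i(s)b_i.$$

Here all the series have absolutely summable coefficients. Those of $c_0$ lie in $L$, and those of $c_1,\dots,c_m$ are nonnegative.

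**Lemma 5.2** *Let $\lambda(s)$ and $h(s)$ be holomorphic on $\mathbb C\setminus\{0\}$ and real for real $s$. Suppose that $\ker A_{\lambda(s)}$ meets $L_{\mathbb C}$ only in $0$ for $|s|>1$, and meets $B$ only in $0$ for real $s>1$. If $\beta$ is as above and*

$$A_{\lambda(s)}\beta(s)=h(s),\qquad0<|s|<1, \tag{16}$$

*then $c_0,\dots,c_m$ are entire.*

**Proof.** Let $r\in[1,\infty]$ be the least radius of convergence of $c_1,\dots,c_m$. By Cramer's rule, (16) continues $c_0$ meromorphically to $0<|s|<r$, and the equation persists there. There are no poles with $|s|\le1$, since $c_0$ is bounded in the unit disc. There are none with $|s|>1$, since the leading Laurent coefficient would lie in $\ker A_{\lambda(s)}\cap L_{\mathbb C}$. So it remains to exclude $r<\infty$.

In that case $c_i(r)<\infty$ for $i\ge1$. For $r=1$ this is known. For $r>1$, compactness gives $|\beta|\le C|A_{\lambda(s)}\beta|$ for $\beta\in B$ and real $s$ near $r$, and we use (15) and (16).

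Following Jeroslow's idea [4], we work over an ordered field of functions. We take the real meromorphic germs at $r$, ordered by their sign immediately to the right of $r$. Motzkin's theorem of the alternative holds over every ordered field. It says that either a nontrivial nonnegative combination of the vectors $A_{\lambda(s)}b_i$ lies in the span of $A_{\lambda(s)}L$, or some vector $\xi(s)$ annihilates this span and has positive pairing with every $A_{\lambda(s)}b_i$.

Evaluating the first alternative slightly to the right of $r$ contradicts the hypothesis on $B$. So the second holds. After multiplication by a power of $s-r$, the vector $\xi$ is analytic at $r$. Pairing it with (16) gives

$$\sum_{i\ge1}\big\langle\xi(s),A_{\lambda(s)}b_i\big\rangle\,c_i(s)=\langle\xi(s),h(s)\rangle.$$

Lemma 5.1 now contradicts the definition of $r$. □

**Proof of Theorem 5.2.** Take $a=0$.

*Necessity.* Let $\lambda=e^{Tz}$ be an eigenvalue with vector $\xi$. For one-sided eigenvalues take $z$ real, so that $z\ge0$. Iterating (5) along bounded chains gives

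$$I_z(y_0)=e^{-Tz}\sum_{j\ge0}z^j\Delta_\lambda(\gamma y_{-j-1})\qquad\text{on }(-\infty,0],\ \ |z|<1,$$

$$I_z(y_0)=-e^{-Tz}\sum_{j\ge0}z^{-j-1}\Delta_\lambda(\gamma y_j)\qquad\text{on }[0,\infty),\ \ |z|>1.$$

Thus $\langle\xi,I_z\rangle$ is bounded, or bounded on one side, on $\mathcal P$ or $\mathcal D$ respectively. This functional is nonzero on the subspace $\{x\in\mathcal C:\gamma x=0\}$, so density fails.

Every $\lambda\ne0,\infty$ equals $e^{Tz}$ for some $|z|>1$, so only $\lambda=\infty$ and $\lambda=0$ remain in (ii). In these cases Taylor's series at $0$ or at $T$, respectively, bounds $\langle\xi,x(T/2)\rangle$ on $\mathcal D$ in the same sense. Again density fails.

*Sufficiency in (i).* Let $\ell\in(L^\infty)^*$ be bounded above on $\mathcal P$. Apply Lemma 4.1, and test (11) on the chains $y_j=s^{-j}e^{t/s}\xi$, where $0<s<1$ and $\xi\in\mathbb R^n$. By analytic continuation we obtain (16) with

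$$\beta(s)=\sum_{j\ge1}\beta_{-j}s^j,\qquad\lambda(s)=e^{T/s},\qquad h(s)=-\int_0^Te^{t/s}x^*(t)\,dt.$$

By Lemma 5.2, all the $c_i$ are entire. As $s\to\infty$, we have $\lambda(s)\to1$ and $h$ stays bounded.

Since $1$ is not a one-sided eigenvalue, $\beta$ is bounded on the positive axis. By (15) and nonnegativity of their coefficients, $c_1,\dots,c_m$ are constant. Since $1$ is not a two-sided eigenvalue, (16) now shows that $c_0$ is bounded on $\mathbb C$. Thus $\beta(s)\equiv\beta(0)=0$, and $\ell=0$. The Hahn–Banach theorem gives density.

*Sufficiency in (ii).* Let the functional $\ell$, represented by a measure $\mu$, be bounded above on $\mathcal D$. Testing (11) on the chains $y_j=s^je^{st}\xi$ gives (16) with

$$\beta(s)=\sum_{j\ge0}\beta_js^j,\qquad\lambda(s)=e^{Ts},\qquad h(s)=\int e^{st}\,d\mu(t).$$

Again all the $c_i$ are entire. Moreover $|h(s)|\le C(1+|\lambda(s)|)$ on $\mathbb C$.

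Since $\infty$ is not a one-sided eigenvalue, $\lambda|\beta|\le C|A_\lambda\beta|$ on $B$ for large real $\lambda$. So $\beta$ is bounded on the positive axis, and $c_1,\dots,c_m$ are constant. There are no two-sided eigenvalues, so compactness of the Riemann sphere gives

$$(1+|\lambda|)\,|c|\le C|A_\lambda c|,\qquad c\in L_{\mathbb C},\ \lambda\in\mathbb C.$$

Hence $c_0$ is bounded, and therefore constant.

We conclude that $\ell(x)=\langle\beta_0,\gamma x\rangle$, first for polynomials and then on $\mathcal C$, and that $\sup_{\mathcal D}\ell=W_S(\beta_0)$. This is also the supremum of $\ell$ on $\{x:\gamma x\in S\}$. The Hahn–Banach theorem completes the proof. □

**Corollary 5.1** *Let $S$ be a polyhedron, let (a)–(c) hold, and let $F$ and $X$ be independent of $t$. Put $X_0=X\cap\operatorname{dom}F$. If $S$ passes test (i), the limit depends on $F$ only through its domain:*

$$\lim_{k\to\infty}\alpha_k=\inf\{f(\gamma x):x\in\mathcal D,\ x(t)\in X_0\ \forall t\}.$$

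*If $S$ passes both tests, the limit is the value of a finite-dimensional problem:*

$$\lim_{k\to\infty}\alpha_k=\min\{f(p,q):(p,q)\in S,\ \ p,q\in X_0\}.$$

**Proof.** By Lemma 2.3, replacing $\mathcal D$ or $\mathcal P$ by its closure does not change $\alpha_\infty$. The set $X_0$ is compact and convex. For a continuous arc $x$ in $X_0$, the element of least norm of $F(x(t))$ is a bounded measurable selection. Together with Theorems 3.2 and 5.2, this gives the first formula. For the second, join $p$ to $q$ by a segment. □

For example, the half-plane $S=\{q\ge\lambda p-1\}$ passes only test (i) when $\lambda>e^T$, and only test (ii) when $1\le\lambda<e^T$. It passes both when $\lambda<1$, and also at the isolated value $\lambda=e^T$.
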